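# A Short Proof of the Logarithmic Cost of Demand Censoring in the Discrete Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

We revisit the repeated newsvendor problem with an unknown discrete demand distribution. Besbes and Muharremoglu (2013) proved that, under a separation condition, the minimax regret with sales data grows logarithmically in the horizon $T$. We give an elementary proof of both halves of this theorem. The lower bound comes from the probability that nothing is ever sold, and needs no change of measure. The upper bound comes from an update rule that any two consecutive accurate samples bring to the optimal order quantity. The only outside result used is Hoeffding's inequality. The proof also sharpens the theorem: if $M$ bounds the optimal order quantity, the minimax regret is of exact order $M+\log T$ with sales data, and of exact order $M$ with a lost sales indicator.

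*Key words:* demand censoring; newsvendor; minimax regret; sample quantile; nonparametric

## 1. Introduction

A retailer who sells out learns that demand reached the stock level, but not how far it went. When goods come in whole units, the sales record cannot even show whether one more unit would have sold. The retailer must therefore overstock from time to time to confirm that the usual order is large enough.

Besbes and Muharremoglu (2013), henceforth BM, determined what this costs. Their main result (Theorems 3 and 4) bounds the minimax regret $\mathcal R^c$ under censored discrete demand, for large $T$, by

$$\underline K_c\,[M+\log T]\;\le\;\mathcal R^c(\mathcal F,T)\;\le\;\bar K_c\log M\,[M\log M+\log T]. \tag{1}$$

They also showed that regret is bounded in $T$ when demand, or just the occurrence of lost sales, is observed (Theorems 2 and 5).

Their lower bound is proved by contradiction, with a change-of-measure lemma and a separate lemma for the term $M$. Their upper bound follows the distribution of the policy's estimate by induction over stages, and then splits the cost of a random number of exploration phases into four terms. The purpose of this paper is to prove (1) without any of these steps.

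### 1.1. Summary of Main Results

Theorem 1 gives the lower bound in (1) for every $T\ge1$. Theorem 2 gives the upper bound with the factors $\log M$ removed, so that the two bounds match. Theorem 3 gives regret of order $M$ with a lost sales indicator, compared with $M(\log M)^2$ in BM. Appendix A contains the complete proofs.

Appendix B is not needed for these theorems. It shows that the same idea proves BM's upper bound for their own policy. It also recovers a finer dependence on the separation parameter that appears inside their lower bound proof. We do not treat their separate result on continuous demand.

### 1.2. Connection to Inventory Learning and Bandit Problems

Our policy keeps the outline of BM's: doubly exponential exploitation phases, exponential exploration phases, and exploration one unit above the current estimate. The observation that a lost sales indicator substitutes for that unit is also theirs. What we add is a fixed calendar, a reset to $M$, and the pathwise argument of Lemma 2.

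Exploration on a sparse fixed calendar goes back to Robbins (1952), and Yang and Shi (2023) use designated learning periods with high stock levels. The analysis of sample quantiles through Hoeffding's inequality is standard (Levi et al. 2007; see Chen and Ma 2024 for a survey). In an offline problem, Hssaine and Sinclair (2024) test whether the critical quantile lies below the censoring level.

Other online methods include stochastic gradients (Huh and Rusmevichientong 2009), exponential weights (Lugosi et al. 2017), elimination under one-sided feedback (Zhao and Chen 2019), and optimistic sample averages (Han et al. 2026). To our knowledge, the upper bound of order $M+\log T$ for BM's class does not appear in this literature.

BM's lower bound follows Lai and Robbins (1985). Shorter versions of that method now exist (e.g., Garivier et al. 2019), based on the chain rule and data-processing inequality for relative entropy. We avoid both by making one demand distribution deterministic. The idea that a run of zero observations has only exponentially small probability, and so forces errors, was used for bandit lower bounds by Bubeck et al. (2008).

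## 2. Problem Formulation

The model is BM's. Demands $D_1,D_2,\dots$ are i.i.d. nonnegative integers with finite mean and distribution function $F$, where $F(-1)=0$. Orders are nonnegative integers. Given $h,b>0$, ordering $x$ costs

$$C(F,x)=h\,\mathbb E(x-D_1)^++b\,\mathbb E(D_1-x)^+.$$

Put $\beta=b/(h+b)$ and $c=\max\{b,h\}$. An extra unit is left over with probability $F(x)$ and sold otherwise, so

$$C(F,x+1)-C(F,x)=(h+b)(F(x)-\beta)\in[-b,h]. \tag{2}$$

Hence $x^*=\min\{x:F(x)\ge\beta\}$ is an optimal order.

### 2.1. Informational Levels and Policies

A policy chooses the order $x_t$ as a function of past observations. There are three settings.

- With *observable* demand ($u$), period $t$ reveals $D_t$.
- With *censored* demand ($c$), it reveals the sales $\min\{D_t,x_t\}$.
- With *partially censored* demand ($pc$), it reveals the sales and $\mathbf 1\{D_t>x_t\}$.

The corresponding sets of policies satisfy $\mathcal P^c\subseteq\mathcal P^{pc}\subseteq\mathcal P^u$.

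### 2.2. Objective

The regret of a policy $\pi$ is

$$R^\pi(F,T)=\mathbb E\sum_{t=1}^T\,[C(F,x_t)-C(F,x^*)].$$

Every summand is nonnegative. The minimax regret in setting $s\in\{u,c,pc\}$ is $\mathcal R^s(\mathcal F,T)=\inf_{\pi\in\mathcal P^s}\sup_{F\in\mathcal F}R^\pi(F,T)$.

### 2.3. Assumptions

Fix an integer $M\ge1$ and $\varepsilon>0$. As in BM, $\mathcal F$ consists of the distributions with

$$x^*\le M,\qquad F(x^*-1)\le\beta-\varepsilon,\qquad F(x^*)\ge\beta+\varepsilon. \tag{3}$$

The class is empty unless $\varepsilon\le1/2$, which we assume. Demand need not be bounded. Our policies, like BM's, use $M$ and $\varepsilon$ but not $T$.

## 3. The Case of Discrete Distributions

### 3.1. Observable Demand

The *sample quantile* of $n$ numbers is the $\lceil\beta n\rceil$-th smallest of them. We need one standard estimate.

**Lemma 1.** *If $F\in\mathcal F$ and $Q$ is the sample quantile of $n$ independent demands, then $\mathbb P\{Q\ne x^*\}\le2e^{-2n\varepsilon^2}$.*

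Consider the policy that orders the sample quantile of all past demands, capped at $M$. By (2) and Lemma 1, its regret is at most

$$cM\Big(1+\sum_{n\ge1}2e^{-2n\varepsilon^2}\Big)\le cM(1+\varepsilon^{-2}).$$

This is the statement of BM's Theorem 2, although their longer calculation gives a constant of order $1/\varepsilon$.

### 3.2. Censored Demand

#### 3.2.1. A Lower Bound for All Policies

**Theorem 1.** *Let $\varepsilon\le\min\{\beta,1-\beta\}/2$. For every $\pi\in\mathcal P^c$ and every $T\ge1$,*

$$\sup_{F\in\mathcal F}R^\pi(F,T)\ge\Big(\frac{2+\log(2/\beta)}{h}+\frac4b\Big)^{-1}[M+\log T].$$

The hypothesis is that of BM's Theorem 3. The conclusion needs no minimum horizon.

*Proof Sketch and Intuition.* Suppose that a policy places $k$ positive orders when it never makes a sale. If demand is always zero, it loses at least $hk$. If demand is zero only with probability $\beta/2$, then stocking is worthwhile, but with probability $(\beta/2)^k$ all $k$ attempts fail. The shelf is then empty for $T-k$ periods. The quantities $k$ and $(\beta/2)^k(T-k)$ cannot both be much smaller than $\log T$.

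#### 3.2.2. A Rate-Optimal Policy

Let $\gamma=\lceil\varepsilon^{-2}\rceil$ and $\ell_j=2^j$.

**Algorithm 1** ($\pi^c$)

*Step 1. Initialization:* Choose any $y_0\in\{0,\dots,M\}$.

*Step 2. Ordering:* In stage $j=0,1,2,\dots$

- Order $y_j$ for $2^{\ell_j}$ periods. [exploitation]
- Order $y_j+1$ for $2\gamma\ell_j$ periods, and let $q_j$ be the sample quantile of the sales in these periods. [exploration]
- Set $y_{j+1}=q_j$ if $q_j\le y_j$, and $y_{j+1}=M$ otherwise. [accept or reset]

**Theorem 2.** *For every $T\ge1$,*

$$\sup_{F\in\mathcal F}R^{\pi^c}(F,T)\le24(\gamma+1)\,cM+4\gamma h\log_2T.$$

For $M\ge2$ this implies the upper bound in (1). (For $M=1$, the factor $\log M$ in (1) must be read as $\log2$.) The constants are of order $\varepsilon^{-2}$, as in BM's proof. Together, Theorems 1 and 2 show that $\mathcal R^c(\mathcal F,T)$ is of exact order $M+\log T$.

*Proof Sketch and Intuition.* Let $Q_j$ be the sample quantile of the true demands in the $j$th exploration phase. The policy may not see $Q_j$. However, the calendar is fixed, so Lemma 1 applies to $Q_j$ directly. Censoring is then handled by a deterministic fact.

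**Lemma 2.** *If $Q_{j-2}=Q_{j-1}=x^*$, then $y_j=x^*$.*

The first accurate sample puts the estimate at or above $x^*$, where censoring cannot hide the second. Earlier errors are therefore irrelevant. Wrong estimates cost $O(M)$ in total, and the extra unit is ordered $O(\log T)$ times.

### 3.3. Partially Censored Demand

For integer $D$ and $y$,

$$\min\{D,y\}+\mathbf 1\{D>y\}=\min\{D,y+1\}. \tag{4}$$

Let $\pi^{pc}$ follow Algorithm 1, except that it orders $y_j$ throughout stage $j$ and computes $q_j$ from sales plus the lost sales indicator.

**Theorem 3.** *For every $T\ge1$,*

$$\sup_{F\in\mathcal F}R^{\pi^{pc}}(F,T)\le24(\gamma+1)\,cM.$$

*Under the hypothesis of Theorem 1, also $\mathcal R^{pc}(\mathcal F,T)\ge\mathcal R^u(\mathcal F,T)\ge(1/h+2/b)^{-1}M$.*

Thus the indicator is as good as full demand data, up to a factor independent of both $M$ and $T$.

## 4. Conclusions

The logarithmic cost of censoring has a simple explanation. A policy must overstock on the order of $\log T$ times to rule out a run of bad luck. Overstocking by one unit that often is enough, provided that errors in the estimate cannot persist.

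We have not determined the optimal dependence on $\varepsilon$. As in BM, the coefficient of $\log T$ is bounded below by order $\varepsilon^{-1}$ (Appendix B.2) and above by order $\varepsilon^{-2}$. The constants in Algorithm 1 were chosen for ease of proof, and we make no claim about its numerical performance.

## Appendix A. Proofs

**Preliminaries.** Hoeffding's (1963) inequality states that if $\bar X$ is the average of $n$ independent Bernoulli variables with mean $\mu$, then $\mathbb P\{\bar X\ge\mu+\varepsilon\}$ and $\mathbb P\{\bar X\le\mu-\varepsilon\}$ are each at most $e^{-2n\varepsilon^2}$.

**Proof of Lemma 1.** Let $\hat F$ be the empirical distribution function. If $Q<x^*$, then $\hat F(x^*-1)\ge\beta$. If $Q>x^*$, then $\hat F(x^*)<\beta$. By (3) and Hoeffding's inequality, each event has probability at most $e^{-2n\varepsilon^2}$. □

**Proof of Theorem 1.** Put $p=\beta/2$. Under $F_0$, let demand always be $0$. Under $F_1$, let it be $0$ with probability $p$ and $M$ otherwise. Both distributions satisfy (3), with optimal orders $0$ and $M$. By (2), ordering $x$ incurs regret $hx$ under $F_0$, and at least $(b/2)(M-x)$ under $F_1$. Set

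$$R=\max_{i=0,1}R^\pi(F_i,T),\qquad A=R/h+2R/b.$$

Under $F_0$ all sales are zero, so the policy places a fixed sequence of orders $u_1,\dots,u_T$. Let $k$ of them be positive. Then $hk\le R$.

Under $F_1$, demand is zero in all of these $k$ periods with probability $p^k$. On this event, by induction on $t$, the policy orders $u_t$ and sells nothing in every period $t$, since either the order or the demand is zero. It therefore orders zero $T-k$ times, and $p^k(T-k)b/2\le R$. Hence

$$T=k+(T-k)\le R/h+(2R/b)\,p^{-k}\le A\,p^{-R/h}.$$

The first order is $u_1$ under both distributions, so

$$M=u_1+(M-u_1)\le R/h+2R/b=A. \tag{A1}$$

Since $\log A\le A$, we obtain $M+\log T\le2A+(R/h)\log(2/\beta)$, which is the claim. □

**Proof of Lemma 2.** Truncation preserves order, so $q_i=\min\{Q_i,y_i+1\}$. Thus $y_{i+1}=Q_i$ if $Q_i\le y_i$, and $y_{i+1}=M$ otherwise. From $Q_{j-2}=x^*$ we get $y_{j-1}\in\{x^*,M\}$. Then $Q_{j-1}=x^*\le y_{j-1}$, so $y_j=x^*$. □

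**Proof of Theorem 2.** Lemma 1 gives $\mathbb P\{Q_i\ne x^*\}\le2e^{-4\ell_i}$. By Lemma 2, for $j\ge2$,

$$\mathbb P\{y_j\ne x^*\}\le2e^{-\ell_j}+2e^{-2\ell_j}\le8e^{-\ell_j}.$$

The final bound also holds for $j=0,1$, where it exceeds $1$.

Stage $j$ has $2^{\ell_j}+2\gamma\ell_j\le(\gamma+1)2^{\ell_j}$ periods, and $y_j$ always lies in $\{0,\dots,M\}$. By (2), ordering $y_j$ throughout each stage $j$ would therefore incur total regret at most

$$cM\sum_{j\ge0}(\gamma+1)2^{\ell_j}\cdot8e^{-\ell_j}\le8(\gamma+1)cM\sum_{\ell\ge1}(2/e)^\ell\le24(\gamma+1)cM. \tag{A2}$$

Again by (2), the extra unit adds at most $h$ per exploration period. The $j$th exploration phase starts by time $T$ only if $\ell_j\le\log_2T$. These $\ell_j$ sum to at most $2\log_2T$, so there are at most $4\gamma\log_2T$ exploration periods. □

**Proof of Theorem 3.** By (4), $\pi^{pc}$ and $\pi^c$ produce the same estimates $y_j$ on every demand path. So (A2) bounds the regret of $\pi^{pc}$. The lower bound is (A1), which involves only the first order and hence holds in every informational setting. □

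## Appendix B. Complements

### B.1. The Policy of Besbes and Muharremoglu

BM state their Theorem 4 for a specific policy, which we now analyze. Let $M\ge2$. The parameters are $a,z\in(1,2)$, a positive integer $\Gamma$, and step factors $m_j^n\ge0$ with $m_j^1=0$ for all $j\ge j'$. Put $w_j=z^{j-1}$. The initial level lies in $\{1,\dots,M\}$.

Stage $j\ge1$ opens with an exploitation phase of $\Gamma\lceil a^{w_j}\rceil$ periods. After any phase at level $y$, the policy computes the sample quantile $q$ of that phase's sales.

- If $q=y<M$, the stage continues with its next exploration phase, say the $n$th. This phase lasts $\lceil\Gamma w_j\rceil$ periods, at level $\min\{y+\max\{\lceil m_j^ny\rceil,1\},M\}$.
- Otherwise, the next stage opens at level $q$.

We assume $m=\inf_{n\ge2}m_1^n>0$. BM state only that these factors are positive, but their proof uses uniform positivity when it bounds the number of first-stage phases by $\log M/\log(1+m_1)$. Some such condition is necessary. With $m_1^n=1/n$, initial level $1$ and demand always $M$, the first stage visits every level and costs order $\Gamma M^2$.

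**Proposition 1.** *If $\Gamma\ge\varepsilon^{-2}\log M$, this policy has regret $O(c\Gamma[M\log M+\log T])$ for every $F\in\mathcal F$. The implied constant depends only on $a,z,j'$ and $m$.*

**Proof.** Call a stage *good* if, in each of its phases, the true demands have sample quantile $x^*$. A good stage ends with $q=\min\{x^*,y\}$, where $q<y$ or $y=M$. In both cases $q=x^*$, whatever the opening level was.

Stage $j$ has at most $M+1\le2M$ phases. Each lasts at least $\Gamma v_j$ periods, where $v_j=\min\{w_j,a^{w_j}\}\ge1$. Given the past, a new phase has fixed length and i.i.d. demands. By Lemma 1, stage $j$ fails to be good with probability at most

$$4M^{1-2v_j}\le16M^{-1}4^{-v_j}.$$

We sort the stages into three groups.

*The first stage.* Each exploration phase after the first multiplies the level by at least $1+m$ or reaches $M$. There are thus $O(\log M)$ phases, with total regret $O(c\Gamma M\log M)$.

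*Stages $j\ge2$ for which stage $j-1$ or stage $j$ is not good.* Stage $j$ never costs more than $O(c\Gamma M^2a^{w_j})$. The expected total for this group is therefore

$$O(c\Gamma M)\sum_{j\ge2}a^{w_j}\big(4^{-v_{j-1}}+4^{-v_j}\big).$$

The series converges, since its terms are eventually at most $2(a^z/4)^{w_{j-1}}$ and $a^z<4$.

*The remaining stages.* These exploit at $x^*$ and have at most one exploration phase. Those with $j<j'$ cost $O(c\Gamma M)$ in total. For $j\ge j'$, exploration is at $x^*+1$ and costs at most $h\lceil\Gamma w_j\rceil$. It starts by time $T$ only if $w_j\le\log T/\log a$. Summing the geometric series gives $O(c\Gamma\log T)$. □

It remains to check BM's choice of $\Gamma$, which is

$$\Gamma=2\Big\lceil\frac{\log M}{-\log(1-m_\beta\varepsilon^2)\,\log a}\Big\rceil,\qquad m_\beta=\tfrac12\min_{(0,1)}|g''|,\qquad g(x)=\Big(\frac x\beta\Big)^\beta\Big(\frac{1-x}{1-\beta}\Big)^{1-\beta}.$$

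Differentiation gives $g''(x)=-\beta(1-\beta)g(x)/[x(1-x)]^2$, and $g\le1$ by the weighted arithmetic–geometric mean inequality. Taking $x=1/2$ shows that $m_\beta\le2$. Since $\varepsilon\le1/2$, convexity gives $-\log(1-m_\beta\varepsilon^2)\le4\varepsilon^2\log2$. Hence

$$\Gamma\ge\frac{\log M}{2(\log2)^2\,\varepsilon^2}\ge\varepsilon^{-2}\log M.$$

For fixed $\varepsilon,\beta$ and $a$, this $\Gamma$ is also $O(\log M)$. Proposition 1 thus gives the upper bound in (1) for BM's policy.

### B.2. Dependence of the Lower Bound on the Separation

BM's Theorem 3 leaves its constant unspecified, but its proof gives order $\varepsilon^{-1}\log T$ for large $T$. This follows from our counting argument if we use their pair of distributions and the standard second-moment comparison.

**Proposition 2.** *Under the hypothesis of Theorem 1,*

$$\mathcal R^c(\mathcal F,T)\ge\frac{hb}{32(h+b)\varepsilon}\log(\varepsilon^2T).$$

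**Proof.** Let $F_\pm\in\mathcal F$ be supported on $\{0,1\}$, with $F_\pm(0)=\beta\pm\varepsilon$. Fix a policy, and write the larger of its two regrets as $(h+b)\varepsilon r$. Let $N$ count its positive orders. By (2), $\mathbb E_+N\le r$ and $\mathbb E_-(T-N)\le r$. With $k=\lfloor2r\rfloor$, Markov's inequality gives $\mathbb P_+\{N\le k\}\ge1/2$.

Draw the demands in periods with positive orders from a single i.i.d. stream. Other periods reveal nothing, so $\{N\le k\}$ depends only on the first $k$ draws. Under $F_-$, the likelihood ratio of one draw has second moment

$$1+\frac{4\varepsilon^2}{(\beta-\varepsilon)(1-\beta+\varepsilon)}\le e^\chi,\qquad\text{where }\chi=\frac{8\varepsilon^2}{\beta(1-\beta)}.$$

By Cauchy–Schwarz, $1/4\le e^{\chi k}\,\mathbb P_-\{N\le k\}$. Hence $r\ge(T-k)e^{-\chi k}/4$, and so

$$T\le6re^{2\chi r}\le(3/\chi)e^{4\chi r}.$$

Since $\chi\ge3\varepsilon^2$, we get $r\ge(4\chi)^{-1}\log(\varepsilon^2T)$, which is the claim. □
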